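# Hurwitz sketches for step-resolved data attribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Step-Decomposed Influence (SDI) compares gradients through $m$-dimensional sketches computed during backpropagation. Its known variance constant, $6/m+4/m^2$, is tight for TensorSketch, while a dense Gaussian projection achieves $2/m$. We introduce *HurwitzSketch*, an unbiased linear sketch that processes an outer product in near-linear time and has constant below $2/(m-1)$ for all inputs. On gradients of low effective rank it improves on the Gaussian projection itself. If $m$ is a power of two and no layer width exceeds $m$, the constant is at most $1/(m-1)$ for outer products and $1/(2m-2)$ for their squared norms. We also prove lower bounds for all unbiased linear sketches. When $m$ is large compared with the widths and small compared with their product, these determine the optimal variance to leading order for every pair of gradients, up to a change of bases.

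## 1 Introduction

A looped transformer applies one block repeatedly, so its gradient splits into one term per loop step. Kaissis et al. (2026) use this splitting to resolve the TracIn score of Pruthi et al. (2020) across steps. They compress the gradients with TensorSketch (Pagh, 2013; Pham & Pagh, 2025). Their main theoretical result, Lemma 1 of their paper, bounds the variance of a sketched dot product $\mathbf g\cdot\mathbf p$ by $(6/m+4/m^2)\|\mathbf g\|^2\|\mathbf p\|^2$. The later complex TensorSketch of Sharma et al. (2026) also has constant $6/m$ for outer products.

Unstructured sketches suggest a natural target. For matrices $X,Y$ of the same shape, with Frobenius norms throughout, put

$$F(X,Y)=\|X\|^2\|Y\|^2+\langle X,Y\rangle^2,\qquad J(X,Y)=\|X^\top Y\|^2+\|XY^\top\|^2 .$$

A dense Gaussian projection has variance exactly $F/m$. Fast sketches can approach this level through orthogonality or composition (Wacker et al., 2023; Ahle et al., 2020). We show that one can go below it, and determine by how much.

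**Why change the product?** A sketch of $u\otimes v$ multiplies an encoding of $u$ by an encoding of $v$. For each rectangle of matrix entries, the errors contributed by its two diagonals then carry the same random sign. We multiply using a sum-of-squares identity, such as that of the octonions, which makes these two errors negatively correlated. Summed over all rectangles, the correlation subtracts a multiple of $J$ from the variance.

**Contributions**

- **A smaller SDI error.** Theorem 1 replaces $6/m+4/m^2$ by a constant below $2/(m-1)$ for all shapes. When $m$ is a power of two and at least the widths, the variance per tensor is at most $(F-\theta J)/(m-1)$. Here $\theta\ge3/4$, and $\theta\to1$ as $m$ grows relative to the smaller width.
- **Matching lower bounds.** Theorem 2 and Corollary 1 show that $(F-J)/m$ is the limit for every pair. In the regime above, the minimax constant for sums of $L$ outer products is asymptotic to $\max\{1,2-2/L\}/m$.
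- **Input-sparsity time.** With the hash families and asymptotic running time of TensorSketch, Lemma 2 obtains $9/(2m)$ in all dimensions. Sketches of this type cannot go below $4/m$.

## 2 Background

**Step-Decomposed Influence.** Fix a training example, a test example, and checkpoints $k=1,\dots,K$ with learning rates $\eta_k\ge0$. Let $\mathbf g_k$ be the training gradient of the loop body, and let $\mathbf p_{k,t}$ be the contribution of step $t$ to the test gradient. The SDI score and its sketched estimate are

$$\mathcal I_t=\sum_k\eta_k\,\mathbf g_k\cdot\mathbf p_{k,t},\qquad \widetilde{\mathcal I}_t=\sum_k\eta_k\,\widetilde{\mathbf g}_k\cdot\widetilde{\mathbf p}_{k,t}.$$

Each parameter tensor is sketched independently to $m$ numbers, and the results are concatenated. For sequence length $L$, each matrix block of $\mathbf p_{k,t}$ is a sum of $L$ outer products (Kaissis et al., 2026, Proposition 1). We treat vector parameters as matrices with one row. After transposing, every block has shape $d\times d'$ with $d\le d'$. We write $N=dd'$.

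**Unbiased sketches.** An *unbiased sketch* is a random linear map $S:\mathbb R^{d\times d'}\to\mathbb R^m$ with $\mathbb E\langle SX,SY\rangle=\langle X,Y\rangle$ for all $X,Y$. Define

$$V_S(X,Y)=\operatorname{Var}\langle SX,SY\rangle,$$

and let $v_L(S)$ be the supremum of $V_S(X,Y)$ over unit-norm $X,Y$ of rank at most $L$.

## 3 HurwitzSketch

**Sign tables.** The algebraic ingredient is classical. The base case below is the octonion sign rule of Albuquerque & Majid (1999), and the induction is the doubling construction for sums of squares (see Shapiro, 2017).

**Proposition 1.** *For every $s\ge3$ there are a set $C\subseteq\mathbb F_2^s$ of size $s+5$ and a map $\zeta:C\to\mathbb F_2^s$ such that*

$$(c+c')\cdot(\zeta(c)+\zeta(c'))=1\qquad\text{for all distinct }c,c'\in C. \tag{1}$$

*Proof.* For $s=3$, take $C=\mathbb F_2^3$ and

$$\zeta(c)=(c_1+c_2c_3,\;\;c_1+c_2+c_1c_3,\;\;c_1+c_2+c_3+c_1c_2).$$

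With $y=c+c'$, the left side of (1) expands to

$$y_1+y_2+y_3+y_1y_2+y_1y_3+y_2y_3+y_1y_2y_3=1+\prod_i(1+y_i),$$

which is $1$ for $y\ne0$.

To pass from $s$ to $s+1$, replace each $c$ by $(c,0)$, with value $(\zeta(c),\,1+c\cdot\zeta(c))$. Then add the point $(0,1)$, with value $0$. Old pairs are unaffected, and each new pair gives $c\cdot\zeta(c)+1+c\cdot\zeta(c)=1$. ∎

**The sketch.** Let $m\ge8$ be even, and let $n$ be the least power of two with $n\ge\max(m,d')$. Let $s$ be the largest integer with $3\le s\le\log_2m$ and $(s+5)n/2^s\ge d$. The value $3$ always qualifies, and $s\ge\lfloor\log_2\min(m,n/d)\rfloor$. Set

$$\rho=s+5,\qquad q=n/2^s,\qquad\theta=1-2/\rho\ \ge\ 3/4 .$$

Let $G=\mathbb F_2^s\times\mathbb F_2^{\log_2q}$ and $G_0=C\times\mathbb F_2^{\log_2q}$, so that $|G|=n\ge d'$ and $|G_0|=\rho q\ge d$. Define a sign on $G_0\times G$ that depends only on the first components:

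$$\sigma\big((c,\cdot),(b,\cdot)\big)=(-1)^{\zeta(c)\cdot b}.$$

To reduce from $n$ coordinates to $m$, we use the unit vectors

$$f_r=\sqrt{2/m}\,\Big(\cos\tfrac{\pi(2\ell-1)r}{n},\ \sin\tfrac{\pi(2\ell-1)r}{n}\Big)_{\ell=1}^{m/2},\qquad 0\le r<n .$$

**Definition 1 (HurwitzSketch).** Draw the following independently:

- uniform injections $h_1:[d]\to G_0$ and $h_2:[d']\to G$;
- a uniform bijection $h_3:G\to\{0,\dots,n-1\}$;
- 4-wise independent uniform signs $\varepsilon_1,\varepsilon_2,\varepsilon_3$ on $[d]$, $[d']$ and $G$ respectively.

With $\beta_{ij}=h_1(i)+h_2(j)$ and $\sigma_{ij}=\sigma(h_1(i),h_2(j))$, put

$$\mathsf{HS}(X)=\sum_{i,j}\varepsilon_1(i)\varepsilon_2(j)X_{ij}\,\psi_{ij},\qquad\psi_{ij}=\sigma_{ij}\,\varepsilon_3(\beta_{ij})\,f_{h_3(\beta_{ij})}.$$

**Sketching from the factors.** The Walsh–Hadamard transform turns convolution over $\mathbb F_2^{\log_2q}$ into the entrywise product $\circ$. Hence $\mathsf{HS}$ can be evaluated on a sum of outer products without forming the matrix.

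> **Algorithm 1**
>
> 1. Initialise a $2^s\times q$ array $Z=0$.
> 2. For each token, with factors $u$ and $v$:
>    - Write $\varepsilon_1(i)u_i$ at position $h_1(i)$ of a zero $\rho\times q$ array $U$.
>    - Write $\varepsilon_2(j)v_j$ at position $h_2(j)$ of a zero $2^s\times q$ array $W$.
>    - Apply the unnormalised Walsh–Hadamard transform to each row of $U$ and $W$.
>    - For all $c\in C$ and $b\in\mathbb F_2^s$, add $(-1)^{\zeta(c)\cdot b}\,U[c,\cdot]\circ W[b,\cdot]$ to $Z[c+b,\cdot]$.
> 3. Invert the transform on each row of $Z$.
> 4. Return $\sum_{\beta\in G}\varepsilon_3(\beta)Z[\beta]f_{h_3(\beta)}$, computed by one FFT of length $2n$.

The cost per token is $O(n\log n+\rho n)=O(n\log n)$. This equals TensorSketch's $O(m\log m)$ whenever $d'=O(m)$. The map is linear, so the sketched step scores still sum exactly to the sketched TracIn score.

**Error bounds.**

**Lemma 1.** *The sketch $\mathsf{HS}$ is unbiased, and for all $X,Y$,*

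$$V_{\mathsf{HS}}(X,Y)\le\frac{F(X,Y)}{m-1}-\frac{\theta\,J(X,Y)}{n-1}. \tag{2}$$

*If $X$ or $Y$ has rank at most $L$, the right side is at most $c_L\|X\|^2\|Y\|^2$, where*

$$c_L=\max\Big\{\frac1{m-1},\ \frac2{m-1}-\frac{2\theta}{L(n-1)}\Big\}.$$

*Proof.* See Appendix B.

**Theorem 1.** *Sketch each parameter tensor $\alpha$ with an independent HurwitzSketch of even dimension $m\ge8$, with parameters $n_\alpha,\theta_\alpha$. Let $\bar c<2/(m-1)$ be the largest value of $c_L$ over the tensors. Let $X_\alpha,Y_\alpha$ denote the blocks of $\mathbf g_k,\mathbf p_{k,t}$. Then $\widetilde{\mathcal I}_t$ is unbiased, and*

$$\operatorname{Var}(\widetilde{\mathbf g}_k\cdot\widetilde{\mathbf p}_{k,t})\le\sum_\alpha\Big(\frac{F(X_\alpha,Y_\alpha)}{m-1}-\frac{\theta_\alpha J(X_\alpha,Y_\alpha)}{n_\alpha-1}\Big)\le\bar c\,\|\mathbf g_k\|^2\|\mathbf p_{k,t}\|^2,$$

$$\mathbb E\big[(\widetilde{\mathcal I}_t-\mathcal I_t)^2\big]\le\bar c\,\Big(\sum_k\eta_k\|\mathbf g_k\|\,\|\mathbf p_{k,t}\|\Big)^2 .$$

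*If the maps are redrawn independently at each checkpoint, the last bound improves to $\bar c\sum_k\eta_k^2\|\mathbf g_k\|^2\|\mathbf p_{k,t}\|^2$.*

*Proof.* See Appendix C.

For very wide or sparse factors, ordinary hashing avoids the dependence of $n$ on $d'$.

**Lemma 2.** *Let $m\ge8$ be a power of two, and let $d,d'$ be arbitrary. In Definition 1, take $n=m$ and $s=3$, and let $h_1,h_2$ be 2-wise independent uniform hashes into $G$. The resulting sketch is unbiased and costs $O(\operatorname{nnz}(u)+\operatorname{nnz}(v)+m\log m)$ per outer product. Its variance is at most*

$$\frac{F+\frac54J}{m}\le\frac9{2m}\|X\|^2\|Y\|^2 .$$

*Proof.* See Appendix B.

**Lower bounds.** Both $F$ and $J$ are unchanged when the row and column bases are rotated. Part (a) below limits every variance guarantee with this invariance. No assumption is made about running time.

**Theorem 2.** *Let $2\le d\le d'$, and let $S$ be an unbiased sketch with $m$ outputs and $v_1(S)<\infty$.*

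*(a) For all $X,Y$, and independent Haar orthogonal matrices $U,W$,*

$$\mathbb E_{U,W}\,V_S(UXW^\top,UYW^\top)\ge\frac{F(X,Y)-J(X,Y)}{(1+1/d)^2}\Big(\frac1m-\frac1N-\frac{2v_1(S)}d\Big).$$

*(b) For every $L\ge1$,*

$$(1+6/d)\,v_L(S)\ge\frac2m-\frac2{Ld'}-\frac4N .$$

*(c) If $S(X)$ is a linear function of $RX$ for a random $m\times d$ matrix $R$, then*

$$(1+6/d)\,v_1(S)\ge\frac4m-\frac6d .$$

*Proof.* See Appendix D.

Some dependence on $v_1$ in (a) is necessary. A one-sided sketch $X\mapsto RX$ makes no error when $XY^\top=0$, but has a poor worst case. Part (c) covers TensorSketch and the sketch of Lemma 2.

**Corollary 1.** *Let $d,m\to\infty$ with $m/N\to0$, and suppose that $m$ and $n=\max(m,d')$ are powers of two.*

*(i) Suppose $d'\le m$ and $d/m\to0$. Uniformly over unit-norm pairs,*

$$V_{\mathsf{HS}}(X,Y)\le\frac{F-J+o(1)}m .$$

*Conversely, every unbiased sketch with $v_1=o(d/m)$ has variance at least $(F-J-o(1))/m$ on some rotation of each such pair.*

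*(ii) For $L\le d$, put*

$$c_L^*=\max\Big\{\frac1m,\ \frac2m-\frac2{Ln}\Big\}.$$

*Every unbiased sketch has $v_L\ge(1-o(1))c_L^*$, and $v_L(\mathsf{HS})\le(5/4+o(1))c_L^*$. The factor $5/4$ can be replaced by $1$ if $d/n\to0$, if $Ln/m\to\infty$, or if $L=1$ and $n=m$.*

*Proof.* See Appendix D.

## 4 Comparisons

The table lists $m$ times the worst-case variance on unit-norm inputs, to leading order, in the setting of Corollary 1 with $d'\le m$. All entries are analytic, and the HurwitzSketch entries are upper bounds.

| Sketch | All pairs | Rank at most $L$ | $X=Y$ of rank one |
|---|---|---|---|
| TensorSketch (Kaissis et al., 2026) | $6$ | $6$ | $6$ |
| Dense Gaussian | $2$ | $2$ | $2$ |
| HurwitzSketch | $2$ | $\max\{1,2-\frac3{2L}\}$ | $1/2$ |
| HurwitzSketch, $d/m\to0$ | $2$ | $\max\{1,2-\frac2L\}$ | $o(1)$ |
| Lower bound | $2$ | $\max\{1,2-\frac2L\}$ | $0$ |

**Self-influence.** The gain does not require exactly low rank. If $X$ has singular values $\lambda_i$, define its effective rank as $r=(\sum\lambda_i^2)^2/\sum\lambda_i^4$. For $n=m$, inequality (2) gives

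$$\operatorname{Var}\|\mathsf{HS}(X)\|^2\le\frac{2-2\theta/r}{m-1}\,\|X\|^4 .$$

Kaissis et al. prove tightness of their bound using constant matrices. On the constant $m\times m$ matrix, HurwitzSketch lowers the variance by a factor of at least $12-o(1)$.

## 5 Discussion and future work

The matrix structure of gradients can reduce the statistical error of a sketch as well as its cost. In the regime of Corollary 1(i), the available reduction from the Gaussian variance is $J/m$, and one fast sketch attains it for all pairs simultaneously.

**Limitations.** The advantage over a Gaussian projection disappears when $J$ is small or $d'\gg m$. For $d'\gg m$, Algorithm 1 can also cost a logarithmic factor more than TensorSketch on dense factors. The lower bounds concern linear sketches read out by a dot product, as used in SDI. We prove second-moment bounds only and report no experiments.

**Future work.** Two gaps remain. When $d$, $d'$ and $m$ are comparable, our upper and lower minimax constants can differ by a factor of up to $5/4$. For the sketches in Theorem 2(c), the optimal dimension-free constant lies between $4$ and $9/2$.

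## A Extended Related Work

**Tensor sketches.** Sketching outer products by convolution is due to Pagh (2013). Andersson & Karppa (2026) use XOR hashing and the Walsh–Hadamard transform in his algorithm. For degree $p$, Wacker et al. (2023) obtain the constant $(2^{p+1}-2)/m$ with complex weights, and Sharma et al. (2026) achieve it in input-sparsity time.

The closest construction to ours is the complex-to-real ProductSRHT of Wacker et al. Take $X=Y=x\otimes x$ with $x\in\mathbb R^d$ a constant unit vector, and let $d$ be a power of two dividing $m/2$. Their Table 1 then gives variance $2(1-1/d)^2/(m-2)$, which is the Gaussian level. Our injective hashes play the role of their orthogonal transforms, and the further reduction comes from condition (1).

**Other variance reductions.** Li & Li (2023) use permutations to balance CountSketch. Li et al. (2006) lower the error using exact norms and a nonlinear estimator. Such an estimator does not preserve the sum over steps.

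**Sums of squares.** Condition (1) encodes a sum-of-squares identity of the kind studied by Hurwitz and Radon. Morier-Genoud & Ovsienko (2011) develop these identities through sign functions on $\mathbb F_2^s$. We claim no new identity.

**Lower-bound techniques.** Inequality (6) below is the argument of Welch (1974). Meyer & Avron (2023) use partial traces and partial transposes to analyse Kronecker trace estimators, and their Gaussian calculation corresponds to the case $L=1$ of (7).

## B Variance analysis of HurwitzSketch

### B.1 Decomposition into rectangles

For cells $e,e'\in[d]\times[d']$, put

$$\kappa_{ee'}=\langle\psi_e,\psi_{e'}\rangle,\qquad B_{ee'}=X_eY_{e'}+X_{e'}Y_e,\qquad\varepsilon_{(i,j)}=\varepsilon_1(i)\varepsilon_2(j).$$

Each $\psi_e$ is a unit vector, so

$$\langle\mathsf{HS}X,\mathsf{HS}Y\rangle-\langle X,Y\rangle=\sum_{\{e,e'\},\,e\ne e'}\varepsilon_e\varepsilon_{e'}\kappa_{ee'}B_{ee'}.$$

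The sign monomials that occur are $\varepsilon_1(i)\varepsilon_1(i')$, $\varepsilon_2(j)\varepsilon_2(j')$, and products of one of each, where $i<i'$ and $j<j'$. They are centred, orthonormal and independent of $\kappa$. In particular, the sketch is unbiased.

Label the corners of a rectangle by $1=(i,j)$, $2=(i,j')$, $3=(i',j')$ and $4=(i',j)$. Grouping terms by monomial gives

$$\begin{aligned}V_{\mathsf{HS}}={}&\sum_{\text{rectangles}}\mathbb E(\kappa_{13}B_{13}+\kappa_{24}B_{24})^2\\&+\sum_{j<j'}\mathbb E\Big(\sum_i\kappa_{ij,ij'}B_{ij,ij'}\Big)^2+\sum_{i<i'}\mathbb E\Big(\sum_j\kappa_{ij,i'j}B_{ij,i'j}\Big)^2 .\end{aligned}\tag{3}$$

Expanding the products, with all indices unrestricted, gives

$$\tfrac12\sum B_{ij,i'j'}^2=F,\qquad\tfrac12\sum B_{ij,i'j'}B_{ij',i'j}=J. \tag{4}$$

The two summands agree when $i=i'$ or $j=j'$. Let $D\ge0$ be the common contribution of these index tuples, including the factor $\frac12$. Each rectangle accounts for four of the remaining tuples, so

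$$\sum_{\text{rectangles}}(B_{13}^2+B_{24}^2)=F-D,\qquad\sum_{\text{rectangles}}2B_{13}B_{24}=J-D. \tag{5}$$

Also, the sum of $B_{ee'}^2$ over unordered pairs of distinct cells in a common row or column is at most $D$.

### B.2 Proof of Lemma 1

**The vectors $f_r$.** The sum of any two frequencies $\pi(2\ell-1)/n$ has the form $2\pi a/n$ for an integer $a$ with $0<|a|<n$. So does the difference of two distinct frequencies. Summing geometric series therefore gives $\sum_rf_rf_r^\top=(n/m)I$, and hence $\sum_{r,r'}\langle f_r,f_{r'}\rangle^2=n^2/m$. For distinct $\beta,\beta'\in G$, it follows that

$$\gamma:=\mathbb E\langle f_{h_3(\beta)},f_{h_3(\beta')}\rangle^2=\frac{n/m-1}{n-1}.$$

**Moments of $\kappa$.** By injectivity, two distinct cells in a common row or column have distinct buckets $\beta$. For such cells, $\mathbb E\kappa^2=\gamma$.

Fix a rectangle, and let $E$ be the event

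$$h_1(i)+h_1(i')=h_2(j)+h_2(j').$$

Conditionally on $h_1$, it has probability $\mu=1/(n-1)$. On $E$ we have $\beta_1=\beta_3$ and $\beta_2=\beta_4$. Off $E$, all four buckets are distinct.

Let $c,c'$ be the first components of $h_1(i),h_1(i')$. They are equal with probability

$$\lambda=\frac{q-1}{\rho q-1}\le\frac1\rho .$$

On $E$,

$$\sigma_1\sigma_2\sigma_3\sigma_4=(-1)^{(\zeta(c)+\zeta(c'))\cdot(c+c')}.$$

By (1), this is $-1$ unless $c=c'$. With $\theta'=1-2\lambda\ge\theta$, we obtain

$$\mathbb E[\mathbf 1_E\,\sigma_1\sigma_2\sigma_3\sigma_4]=-\theta'\mu .$$

Off $E$, the product of the four signs $\varepsilon_3(\beta_1),\dots,\varepsilon_3(\beta_4)$ has mean zero. Consequently,

$$\mathbb E\kappa_{13}^2=\mathbb E\kappa_{24}^2=\mu_*:=\mu+(1-\mu)\gamma,$$

$$\mathbb E\kappa_{13}\kappa_{24}=-\theta'\mu,\qquad\mathbb E\kappa_{12}\kappa_{43}=\mathbb E\kappa_{14}\kappa_{23}=-\theta'\mu\gamma .$$

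**Summation.** By (5), the first line of (3) equals $\mu_*(F-D)-\theta'\mu(J-D)$.

Consider one expectation in the second line, and write $R_i$ for its $B$-coefficients. It equals

$$\gamma(1+\theta'\mu)\sum_iR_i^2-\theta'\mu\gamma\Big(\sum_iR_i\Big)^2 .$$

The second line is therefore at most $\gamma(1+\theta'\mu)D$. Adding the two lines gives

$$V_{\mathsf{HS}}\le\mu_*F-\theta'\mu J-2\mu\big(\lambda-\gamma(1-\lambda)\big)D .$$

The last term can be dropped, because $\rho\le2^s\le m$ implies

$$\frac\lambda{1-\lambda}=\frac{q-1}{(\rho-1)q}\ge\frac{q-1}{n-1}\ge\gamma .$$

Finally, since $n\ge m$,

$$\mu_*=\frac1m+\frac{1-1/m}{(n-1)^2}\le\frac1{m-1}.$$

This proves (2).

**Rank.** A square matrix $M$ of rank at most $L$ satisfies $(\operatorname{tr}M)^2\le L\|M\|^2$. Applying this to $X^\top Y$ and $XY^\top$ gives $J\ge2\langle X,Y\rangle^2/L$. The right side of (2) is thus at most

$$\frac{\|X\|^2\|Y\|^2}{m-1}+\Big(\frac1{m-1}-\frac{2\theta}{L(n-1)}\Big)\langle X,Y\rangle^2 .$$

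Maximising over $0\le\langle X,Y\rangle^2\le\|X\|^2\|Y\|^2$ gives $c_L\|X\|^2\|Y\|^2$. ∎

### B.3 Proof of Lemma 2

Section B.1 did not use injectivity, so it still applies. Since $n=m$, the vectors $f_r$ are orthonormal, and

$$\kappa_{ee'}=\sigma_e\sigma_{e'}\mathbf 1[\beta_e=\beta_{e'}].$$

Conditionally on $h_1$, the event $E$ now has probability $1/m$. Moreover, $\Pr[c=c']=1/8$. Hence

$$\mathbb E\kappa_{13}^2=\mathbb E\kappa_{24}^2=\frac1m,\qquad\mathbb E\kappa_{13}\kappa_{24}=-\frac3{4m}.$$

Within a row, $\kappa_{ij,ij'}=\mathbf 1[h_2(j)=h_2(j')]$ for every $i$. With $M=X^\top Y$, the second sum in (3) is therefore

$$\frac1m\sum_{j<j'}(M_{jj'}+M_{j'j})^2\le\frac2m\|X^\top Y\|^2 .$$

Likewise, the third sum is at most $2\|XY^\top\|^2/m$. The variance is thus at most

$$\frac{(F-D)-\frac34(J-D)+2J}m\le\frac{F+\frac54J}m .$$

Both $F$ and $J$ are at most $2\|X\|^2\|Y\|^2$, which gives the constant $9/2$. For the running time, use Algorithm 1, visiting only nonzero inputs and adding entries that hash to the same position. ∎

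## C Proof of Theorem 1

The sketched dot product is a sum of independent unbiased estimates, one per tensor. Their variances add, so (2) gives the first inequality. Every $Y_\alpha$ has rank at most $L$. The second inequality therefore follows from Lemma 1 and

$$\sum_\alpha\|X_\alpha\|^2\|Y_\alpha\|^2\le\|\mathbf g_k\|^2\|\mathbf p_{k,t}\|^2 .$$

The triangle inequality in $L^2$ gives the bound on $\widetilde{\mathcal I}_t-\mathcal I_t$, whatever the dependence between checkpoints. If the maps are independent across checkpoints, the variances add instead. ∎

## D Proofs of Theorem 2 and Corollary 1

### D.1 Two basic estimates

Identify $X,Y$ with vectors $x,y\in\mathbb R^N$. Put $P=S^\top S$ and $Q=P-I$. Then $\mathbb EQ=0$ and $V_S(X,Y)=\mathbb E(x^\top Qy)^2$. The entries of $Q$ have finite second moments because $v_1<\infty$.

Since $P$ has rank at most $m$, we have $\|P\|^2\ge(\operatorname{tr}P)^2/m$. Jensen's inequality gives

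$$\mathbb E\|Q\|^2=\mathbb E\|P\|^2-N\ge N^2/m-N. \tag{6}$$

For a symmetric $N\times N$ matrix $M$, define its partial traces and partial transpose by

$$(TM)_{ii'}=\sum_jM_{ij,i'j},\qquad(T'M)_{jj'}=\sum_iM_{ij,ij'},\qquad M^\Gamma_{ij,i'j'}=M_{ij',i'j}.$$

Let $X=\sum_{\ell=1}^Lu_\ell v_\ell^\top$ have independent standard Gaussian factors. In Wick's formula for $\mathbb E_X(x^\top Mx)^2$, the $u$-factors and the $v$-factors each have three pairings. The sum over the labels $\ell$ contributes $L^2$ when the two pairings agree, and $L$ otherwise. The nine terms give

$$\mathbb E_X(x^\top Mx)^2=L^2\big((\operatorname{tr}M)^2+2\|M\|^2\big)+2L\big(\|TM\|^2+\|T'M\|^2+\langle M,M^\Gamma\rangle\big). \tag{7}$$

Taking $M=I$ yields

$$\mathbb E\|X\|^4=L^2N^2\Big(1+\frac{2(d+d'+L+1)}{LN}\Big)\le L^2N^2(1+6/d).$$

Now take $M=Q$ and use $V_S(X,X)\le v_L\|X\|^4$. After dropping $(\operatorname{tr}Q)^2$, we obtain

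$$(1+6/d)N^2v_L\ge2\,\mathbb E\|Q\|^2+\frac2L\,\mathbb E\big[\|TQ\|^2+\|T'Q\|^2+\langle Q,Q^\Gamma\rangle\big]. \tag{8}$$

### D.2 Proof of Theorem 2(a)

Under conjugation by $O(d)$, the $d\times d$ matrices split into scalars, traceless symmetric matrices $\mathrm{Sym}_0$, and skew matrices $\Lambda$. For $d\ge2$, these three representations are absolutely irreducible and pairwise inequivalent. Under $O(d)\times O(d')$, the symmetric $N\times N$ matrices therefore split orthogonally into five inequivalent absolutely irreducible spaces:

$$\mathbb R\,I\otimes I,\qquad\mathrm{Sym}_0\otimes I,\qquad I\otimes\mathrm{Sym}_0,\qquad\mathrm{Sym}_0\otimes\mathrm{Sym}_0,\qquad\Lambda\otimes\Lambda .$$

Write $M_0$ for the projection of $M$ onto the sum of the first three spaces. Write $M_+$ and $M_-$ for its projections onto the fourth and fifth. Then $M_-=(M-M^\Gamma)/2$, and

$$\|M_0\|^2=\frac{\|TM\|^2}{d'}+\frac{\|T'M\|^2}d-\frac{(\operatorname{tr}M)^2}N\le\frac{\|TM\|^2+\|T'M\|^2}d. \tag{9}$$

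Let $A=(xy^\top+yx^\top)/2$, so that $V_S(X,Y)=\mathbb E\langle Q,A\rangle^2$. Rotating $X$ and $Y$ conjugates $A$ by $U\otimes W$. Schur orthogonality over the five spaces $\mathcal H$ gives

$$\mathbb E_{U,W}V_S(UXW^\top,UYW^\top)=\sum_{\mathcal H}\frac{\mathbb E\|Q_{\mathcal H}\|^2\,\|A_{\mathcal H}\|^2}{\dim\mathcal H}. \tag{10}$$

We keep only the last two spaces. Each has dimension at most $N^2(1+1/d)^2/4$.

**The input.** By (4), $\|A\|^2=F/2$ and $\langle A,A^\Gamma\rangle=J/2$. Hence $\|A_-\|^2=(F-J)/4$, and in particular $F\ge J$. The matrices $TA$ and $T'A$ are the symmetric parts of $XY^\top$ and $X^\top Y$. So (9) gives $\|A_0\|^2\le J/d\le J/2$, and

$$\|A_+\|^2=\frac{F+J}4-\|A_0\|^2\ge\frac{F-J}4 .$$

**The sketch.** Partial transposition preserves the Frobenius norm, so $\langle Q,Q^\Gamma\rangle\ge-\|Q\|^2$. Inequality (8) with $L=1$ and $d\ge2$ then gives

$$\mathbb E\big[\|TQ\|^2+\|T'Q\|^2\big]\le2N^2v_1 .$$

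Combining this with (6) and (9),

$$\mathbb E\big[\|Q_+\|^2+\|Q_-\|^2\big]\ge N^2\Big(\frac1m-\frac1N-\frac{2v_1}d\Big).$$

Substituting these estimates into (10) proves (a). ∎

### D.3 Proof of Theorem 2(b) and (c)

View the rows of $S$ as $d\times d'$ matrices $S_1,\dots,S_m$. Then $TP=\sum_aS_aS_a^\top$ and $T'P=\sum_aS_a^\top S_a$, while

$$\langle P,P^\Gamma\rangle=\sum_{a,b}\operatorname{tr}\big((S_aS_b^\top)^2\big)\ge-\sum_{a,b}\|S_aS_b^\top\|^2=-\|T'P\|^2 .$$

We have $\mathbb EP=I$, $\|T'I\|^2=Nd$ and $\langle I,I^\Gamma\rangle=N$. Centring therefore gives

$$\mathbb E\big[\|T'Q\|^2+\langle Q,Q^\Gamma\rangle\big]\ge-N(d+1).$$

Inserting this and (6) into (8),

$$(1+6/d)v_L\ge\frac2m-\frac2{Ld'}-\frac4N+\frac{2\,\mathbb E\|TQ\|^2}{LN^2}. \tag{11}$$

Dropping the last term proves (b).

In case (c), the columns of every $S_a$ lie in the row space of $R$. Thus $TP$ has rank at most $m$, and its expected trace is $N$. As in (6),

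$$\mathbb E\|TQ\|^2\ge N^2/m-Nd' .$$

For $L=1$, the right side of (11) is then at least $4/m-2/d'-4/N-2/d\ge4/m-6/d$. ∎

### D.4 Proof of Corollary 1

If $d/n\to0$, then $s\to\infty$ and $\theta\to1$. Since $F,J\le2$ on unit-norm pairs, part (i) follows from (2) and Theorem 2(a).

For the lower bound in (ii), we may assume $v_1\le v_L\le2/m$. Let $E_{ij}$ denote the matrix units. The pair $X=E_{11}$, $Y=E_{22}$ has $F-J=1$, and the pair $X=Y=L^{-1/2}\sum_{i\le L}E_{ii}$ has $F-J=2-2/L$. Rotations preserve rank, so Theorem 2(a) gives

$$v_L\ge(1-o(1))\,\frac{\max\{1,\,2-2/L\}}m .$$

This is the claim when $n=m$. When $n=d'$, combine it with Theorem 2(b).

For the upper bound, put $\xi=m/(Ln)\in(0,1]$. Lemma 1 gives

$$\frac{v_L(\mathsf{HS})}{c_L^*}\le\frac{\max\{1,\,2-2\theta\xi\}}{\max\{1,\,2-2\xi\}}+o(1).$$

For $\theta\ge3/4$, the fraction is at most $5/4$, its value at $\theta=3/4$ and $\xi=1/2$. It tends to $1$ if $\theta\to1$ or $\xi\to0$, and it equals $1$ at $\xi=1$. ∎
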